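\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Weighted Bayes Classifiers for Generalized Metrics: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Weighted Bayes Classifiers: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the representation theorem of Wang, Li, Yan and Koyejo for multiclass and multioutput classification: if the Bayes confusion tensor of an arbitrary metric minimizes a linear loss, then a deterministic classifier weighted by that loss is Bayes optimal. We minimize one explicit function of a $K\times K$ matrix. Its gradient is the difference between the confusions of a deterministic classifier and a given randomized one, so the two agree at the minimum. The proof needs neither compactness of the feasible set nor Lyapunov's convexity theorem. It covers every loss tensor, including those with ties of positive probability, which the original argument leaves untreated.
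\end{abstract}

\section{Introduction}

Many classification metrics are nonlinear functions of the confusion matrix, and yet are maximized by a rule that predicts the class of least expected cost for suitable costs~\cite{koyejo,narasimhan15}. Wang et al.~\cite{wang} explain this geometrically, for any metric and any number of outputs. Their main result (Theorem~1 of~\cite{wang}) assumes that the class probabilities have a density. It says that a loss tensor which supports the feasible set at the Bayes confusion yields a Bayes classifier that is deterministic and weighted.

Two things must be shown. The first is that weighted classifiers minimize the linear loss, which is a pointwise calculation. The second is that one of them also maximizes the metric. The proof in~\cite{wang} carries out the first step. This suffices when different predictions have different cost vectors, since ties then have probability zero. Otherwise the loss is minimized on a whole face of the feasible set, and the ties must be broken so as to reach a prescribed point of that face. The known way to do so is a purification theorem that rests on Lyapunov's convexity theorem. We therefore ask, \emph{can the full representation be proved by elementary calculus?}

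We show that it can. Given a randomized Bayes classifier, allow at each instance only the classes that it uses there, and give each class a linear score plus a fixed quadratic term. The quadratic term removes ties, and the restriction on classes ensures that a natural objective for the linear weights has a minimum. The first-order condition at that minimum says that predicting the top-scoring class reproduces the Bayes confusion.

\paragraph{\bf Main contributions:}
\begin{enumerate}
\item We prove the representation theorem for every metric and every supporting loss. The analytic tools are the extreme value theorem in $\bR^{K\times K}$ and dominated convergence. The entire proof is Appendix~\ref{app:main}.
\item We recover the boundary characterization and the two-classifier mixture of~\cite{wang}, and show by example that the tie-breaking step cannot be omitted.
\item We show that the same proof, with another term in place of the quadratic one, works whenever the class probabilities have no atoms.
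\end{enumerate}

\subsection{Related Work}

Ramaswamy et al.~\cite{ramaswamy} and Narasimhan et al.~\cite{narasimhan15} obtain weighted Bayes classifiers for monotonic differentiable multiclass metrics. The key fact is that the optimal confusion is unique when no two predictions have the same cost vector~\cite[Lemma~19]{ramaswamy}. Wang et al.~\cite{wang} state the representation without these restrictions, and Yang et al.~\cite{yang} use it for fair classification. The finite-sample analysis of bisection in~\cite{wang} is a separate result, which we do not revisit.

The shortest complete route that we know from existing work adds the purification theorem of Dvoretzky, Wald and Wolfowitz~\cite{dww} to the pointwise calculation. The statements of our Lemma~\ref{lem:pure} and Proposition~\ref{prop:atomless} follow from that theorem, so our contribution is the proof. Purification is classically derived from Lyapunov's theorem. The short proof of the latter by Lindenstrauss~\cite{lindenstrauss} uses the Banach--Alaoglu and Krein--Milman theorems and then perturbs an extreme point. Other proofs exist, including elementary ones~\cite{artstein,ross}, after which one passes from convexity of the range to partitions into $K$ classes. Our argument produces the partition directly, with no infinite-dimensional optimization and no induction.

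Closest to our method is the proof of Lyapunov's theorem by Mazzola and Nguyen~\cite{mazzola}, who use a perturbation with the no-tie property~\eqref{eq:notie} below. They find it by Baire category, solve a constrained problem over functions by Alaoglu's theorem, and extract a multiplier by separation. We need none of these three steps. Removing randomization by perturbing payoffs goes back to Harsanyi~\cite{harsanyi}. Fitting the integrals over the cells of a partition by optimizing finitely many weights is a standard device of semi-discrete transport; see Aurenhammer et al.~\cite{aha} and, for more general integrals, Wolansky~\cite{wolansky}. Discarding unused classes so that the optimum is attained is in the spirit of facial reduction~\cite{borwein}. We have not seen these ideas combined as they are here.

\section{Problem Setup and Notation}

We work in the setting of~\cite{wang}, with $M$ outputs and $K\ge2$ classes. The pair $(X,Y)$ has an arbitrary law $\bP$ on $\mathcal{X}\times[K]^M$, and $\eta^m_\ell(x)=\bP(Y_m=\ell\mid X=x)$. A classifier is a measurable map $\bh=(\bh^1,\dots,\bh^M):\mathcal{X}\to(\Delta^K)^M$, where $\Delta^K$ is the set of probability vectors in $\bR^K$. It is \emph{deterministic} if each $\bh^m(x)$ is one of the basis vectors $e_1,\dots,e_K$. Its confusion tensor is
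\[
\bC(\bh)_{m,k,\ell}=\bE\big[h^m_k(X)\,\eta^m_\ell(X)\big],
\]
and $\cC$ is the set of confusion tensors of all classifiers. This set is convex because $\bC(\bh)$ is linear in $\bh$.

\paragraph{Performance Metrics}
A metric is any real function $\Psi$ of the confusion tensor. A classifier that maximizes $\Psi(\bC(\bh))$ is \emph{Bayes optimal}, and its confusion tensor is a \emph{Bayes confusion}. We assume no continuity or monotonicity of $\Psi$.

\paragraph{Notation}
Inner products and norms are Euclidean, taken entrywise for matrices and tensors. The $k$th row of a matrix $\bW$ is $\bW_k$. For a loss tensor $\bL\in\bR^{M\times K\times K}$, the vector $\bL_{m,k}\in\bR^K$ lists the costs of predicting class $k$ for output $m$.

\section{Bayes Optimal Multioutput Classifiers}

We first describe the minimizers of a linear loss, and then state the representation theorem and its consequences.

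\subsection{Supporting Losses for Confusion Tensors}

\begin{definition}[Supporting losses and weighted classifiers]
A loss tensor $\bL$ \emph{supports} $\cC$ at $\bC^*$ if $\bC^*\in\argmin_{\bC\in\cC}\ip{\bL,\bC}$. It is \emph{nontrivial} if $\ip{\bL,\cdot}$ is not constant on $\cC$. A classifier $\bg$ is \emph{$\bL$-weighted} if, for all $m$ and $x$,
\[
\bg^m(x)=e_k\quad\text{for some}\quad k\in A^m_{\bL}(x):=\argmin_{j\in[K]}\ip{\bL_{m,j},\bet^m(x)}.
\]
\end{definition}

The following standard fact holds for every distribution. It is what the calculation in~\cite{wang} establishes; see also~\cite[Section~3]{narasimhan22}.

\begin{lemma}[Pointwise minimization]\label{lem:point}
The tensor $\bL$ supports $\cC$ at $\bC(\bh)$ if and only if, for each $m$, the vector $\bh^m(X)$ almost surely puts all its mass on $A^m_{\bL}(X)$.
\end{lemma}

\subsection{Weighted Bayes Optimal Classifiers}

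To pass from the linear loss to the metric, we use the regularity condition of~\cite{wang}.

\begin{assumption}\label{ass}
For each $m$, the law of $\bet^m(X)$ is absolutely continuous with respect to $(K-1)$-dimensional Lebesgue measure on $\Delta^K$.
\end{assumption}

\begin{lemma}[Exact derandomization]\label{lem:pure}
Under Assumption~\ref{ass}, for every classifier $\bh$ there is a deterministic classifier $\bg$ with $\bC(\bg)=\bC(\bh)$.
\end{lemma}

The proof gives the form of $\bg$. For each output there is a $K\times K$ matrix $\bW$ such that, among the classes $k$ with $h^m_k(x)>0$, the rule $\bg^m$ picks one that maximizes
\[
\ip{\bW_k,\bet^m(x)}+k\,\|\bet^m(x)\|^2 .
\]

\begin{theorem}[Weighted representation]\label{thm:main}
Under Assumption~\ref{ass}, if $\bL$ supports $\cC$ at $\bC^*$, then some $\bL$-weighted classifier $\bg$ has $\bC(\bg)=\bC^*$. In particular, if $\bC^*$ is a Bayes confusion for a metric $\Psi$, then $\bg$ is Bayes optimal for $\Psi$.
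\end{theorem}

The last sentence is Theorem~1 of~\cite{wang}, where $\bL$ is a tensor supporting $\cC$ at the Bayes confusion.

For the accompanying characterization, note that the sums $\sum_k\bC_{m,k,\ell}=\bP(Y_m=\ell)$ are constant on $\cC$. In the ambient space, every feasible tensor is therefore a boundary point and is supported by a trivial loss, a case that Theorem~\ref{thm:main} includes. The informative statement concerns the \emph{relative} boundary, taken within the affine hull of $\cC$.

\begin{corollary}[Necessary and sufficient condition]\label{cor:iff}
Under Assumption~\ref{ass}, a metric has an $\bL$-weighted Bayes classifier for some nontrivial $\bL$ if and only if it has a Bayes confusion on the relative boundary of $\cC$.
\end{corollary}

\begin{corollary}[Mixtures]\label{cor:mix}
Under Assumption~\ref{ass}, a metric that has a Bayes classifier has one of the form $\alpha\bg_1+(1-\alpha)\bg_2$, where $\alpha\in[0,1]$ and each $\bg_i$ is weighted by a nontrivial loss. Every metric that is upper semicontinuous on $\cC$ has a Bayes classifier.
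\end{corollary}

\subsection{Ties and the Role of the Density}

If the cost vectors $\bL_{m,1},\dots,\bL_{m,K}$ are distinct for each $m$, then Assumption~\ref{ass} makes $A^m_{\bL}(X)$ almost surely a singleton, and Lemma~\ref{lem:point} already gives the theorem. With repeated cost vectors it does not.

\begin{example}[No fixed order of classes suffices]
Let $M=1$ and $K=3$, let $X$ be uniform on $\Delta^3$, and let $\bet(x)=x$. Put $\bh(x)=e_3$ if $x_3>1/2$, and $\bh(x)=(e_1+e_2)/2$ otherwise. The only Bayes confusion of
\begin{equation}\label{eq:target}
\Psi(\bC)=\exp\big(-\|\bC-\bC(\bh)\|^2\big)
\end{equation}
is $\bC(\bh)$. By Lemma~\ref{lem:point}, the nontrivial loss with rows $(0,0,1)$, $(0,0,1)$, $(1,1,0)$ supports $\cC$ there. The weighted rule that prefers the smaller class in a tie minimizes this loss. It never predicts class~2, so it is not Bayes optimal.

Changing the loss does not help. If an $\bL'$-weighted classifier is Bayes optimal, then $\bL'$ supports $\cC$ at $\bC(\bh)$. Lemma~\ref{lem:point} gives $\ip{\bL'_1-\bL'_2,x}=0$ almost everywhere on $\{x_3\le1/2\}$, so $\bL'_1=\bL'_2$. Any fixed order of preference then leaves class~1 or class~2 unused.
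\end{example}

More generally, any proof of the full theorem also proves Lemma~\ref{lem:pure}: apply the theorem to the metric~\eqref{eq:target}, with $\bh$ arbitrary and $\bL=0$. This remains so if trivial losses are excluded. One appends a copy of an output, always predicts class~1 on it, and charges only for other predictions on that copy.

The density lets us write down the quadratic term, but the method does not depend on it.

\begin{proposition}[Atomless class probabilities]\label{prop:atomless}
Lemma~\ref{lem:pure}, Theorem~\ref{thm:main} and both corollaries hold if Assumption~\ref{ass} is replaced by the condition that the law of each $\bet^m(X)$ has no atoms.
\end{proposition}

\section{Conclusion}

The weighted representation of Bayes classifiers follows from a pointwise inequality and the vanishing of one gradient in $K^2$ variables. The argument treats all metrics and all supporting losses at once, and it supplies the instance-dependent tie-breaking that the general statement requires.

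\begin{thebibliography}{99}

\bibitem{artstein} Artstein, Z.: Yet another proof of the Lyapunov convexity theorem. Proc. Amer. Math. Soc. 108, 89--91 (1990)

\bibitem{aha} Aurenhammer, F., Hoffmann, F., Aronov, B.: Minkowski-type theorems and least-squares clustering. Algorithmica 20, 61--76 (1998)

\bibitem{borwein} Borwein, J.M., Wolkowicz, H.: Facial reduction for a cone-convex programming problem. J. Austral. Math. Soc. Ser. A 30, 369--380 (1981)

\bibitem{dww} Dvoretzky, A., Wald, A., Wolfowitz, J.: Relations among certain ranges of vector measures. Pacific J. Math. 1, 59--74 (1951)

\bibitem{harsanyi} Harsanyi, J.C.: Games with randomly disturbed payoffs: a new rationale for mixed-strategy equilibrium points. Int. J. Game Theory 2, 1--23 (1973)

\bibitem{koyejo} Koyejo, O., Natarajan, N., Ravikumar, P., Dhillon, I.S.: Consistent binary classification with generalized performance metrics. In: NIPS (2014)

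\bibitem{lindenstrauss} Lindenstrauss, J.: A short proof of Liapounoff's convexity theorem. J. Math. Mech. 15, 971--972 (1966)

\bibitem{mazzola} Mazzola, M., Nguyen, K.T.: Lyapunov's theorem via Baire category. arXiv:1805.05035 (2018)

\bibitem{narasimhan15} Narasimhan, H., Ramaswamy, H.G., Saha, A., Agarwal, S.: Consistent multiclass algorithms for complex performance measures. In: ICML (2015)

\bibitem{narasimhan22} Narasimhan, H., Ramaswamy, H.G., Tavker, S.K., Khurana, D., Netrapalli, P., Agarwal, S.: Consistent multiclass algorithms for complex metrics and constraints. arXiv:2210.09695 (2022)

\bibitem{ramaswamy} Ramaswamy, H.G., Narasimhan, H., Agarwal, S.: Consistent classification algorithms for multi-class non-decomposable performance metrics. arXiv:1501.00287 (2015)

\bibitem{rockafellar} Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)

\bibitem{ross} Ross, D.A.: An elementary proof of Lyapunov's theorem. Amer. Math. Monthly 112, 651--653 (2005)

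\bibitem{wang} Wang, X., Li, R., Yan, B., Koyejo, O.: Consistent classification with generalized metrics. arXiv:1908.09057 (2019)

\bibitem{wolansky} Wolansky, G.: On semi-discrete Monge Kantorovich and generalized partitions. arXiv:1208.1137 (2012)

\bibitem{yang} Yang, F., Cisse, M., Koyejo, S.: Fairness with overlapping groups. arXiv:2006.13485 (2020)

\end{thebibliography}

\appendix

\section{Proof of the Weighted Representation}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:point}}

For every classifier $\bh$,
\[
\ip{\bL,\bC(\bh)}=\sum_m\bE\sum_k h^m_k(X)\ip{\bL_{m,k},\bet^m(X)}
\ \ge\ \sum_m\bE\min_k\ip{\bL_{m,k},\bet^m(X)}.
\]
Equality holds exactly under the stated condition, and predicting the smallest element of $A^m_{\bL}(x)$ achieves it. \qed

\subsection{Proof of Lemma~\ref{lem:pure}}

The $m$th slice of $\bC(\bh)$ depends only on $\bh^m$, so we fix an output and suppress $m$ and the argument $X$. Let $S=\{k:h_k>0\}$ and $q=\|\bet\|^2$. Then
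\begin{equation}\label{eq:notie}
\bP\big(q=\ip{\ba,\bet}\big)=0\qquad\text{for every }\ba\in\bR^K.
\end{equation}
Indeed, $\|\bz\|^2-\ip{\ba,\bz}$ is a polynomial of degree exactly two on the hyperplane containing $\Delta^K$, so its zero set there is null, and $\bet$ has a density. For $\bW\in\bR^{K\times K}$ define
\[
F(\bW)=\bE\Big[\max_{k\in S}\big(\ip{\bW_k,\bet}+kq\big)-\sum_{k\in S}h_k\ip{\bW_k,\bet}\Big],
\]
and let $F_0$ be the same expression without the term $kq$. Both integrands are $2$-Lipschitz in $\bW$, and $F\ge F_0\ge0$.

\paragraph{$F$ attains its minimum.}
An average with positive weights equals the maximum only when all its terms are equal. Hence $F_0$ vanishes exactly on the linear subspace
\[
V=\{\bW:\text{almost surely, }\ip{\bW_k,\bet}\text{ is the same for all }k\in S\}.
\]
Adding an element of $V$ to $\bW$ shifts the maximum and the average equally and leaves $F$ unchanged, so it suffices to minimize over $V^\perp$. There $F_0$ is continuous, positively homogeneous and positive away from $0$. Thus $F(\bW)\ge F_0(\bW)\ge c\|\bW\|$ on $V^\perp$ for some $c>0$, and the continuous function $F$ has a global minimizer $\bW^*$.

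\paragraph{The minimizer gives the classifier.}
Let $\bg=e_k$, where $k$ is the first element of $S$ that maximizes $\ip{\bW^*_k,\bet}+kq$. This rule is measurable and deterministic. A tie between $j\ne k$ means $q=\ip{\bW^*_j-\bW^*_k,\bet}/(k-j)$, which has probability zero by~\eqref{eq:notie}. So, for almost every instance, the maximizing class stays the same for $\bW$ near $\bW^*$, and the integrand of $F$ has derivative $(g_k-h_k)\eta_\ell$ with respect to $W_{k,\ell}$ at $\bW^*$. Its difference quotients are bounded by $2$, so dominated convergence gives
\[
0=\frac{\partial F}{\partial W_{k,\ell}}(\bW^*)=\bE\big[(g_k-h_k)\eta_\ell\big]=\bC(\bg)_{k,\ell}-\bC(\bh)_{k,\ell}
\]
for all $k$ and $\ell$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Lemma~\ref{lem:pure} gives a deterministic $\bg$ with $\bC(\bg)=\bC^*$. By Lemma~\ref{lem:point}, each $\bg^m(x)$ selects a class in $A^m_{\bL}(x)$ outside a null set. On that set, redefine it to select the smallest class in $A^m_{\bL}(x)$. Now $\bg$ is $\bL$-weighted and still has confusion $\bC^*$, so $\Psi(\bC(\bg))=\Psi(\bC^*)$ for every metric $\Psi$. \qed

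\section{Proofs of the Consequences}

Nothing in this section is used for Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:iff}}

We use the supporting hyperplane theorem in the following form~\cite[Corollary~11.6.2]{rockafellar}. A point of a convex set in $\bR^d$ lies on its relative boundary if and only if it minimizes over the set some linear function that is not constant on the set.

A Bayes confusion on the relative boundary therefore has a nontrivial supporting loss, and Theorem~\ref{thm:main} applies. Conversely, let $\bg$ be an $\bL$-weighted Bayes classifier with $\bL$ nontrivial. By Lemma~\ref{lem:point}, $\bL$ supports $\cC$ at $\bC(\bg)$, which is thus on the relative boundary. \qed

\subsection{Proof of Corollary~\ref{cor:mix}}

We follow the argument of~\cite{wang}; only here is compactness of $\cC$ needed. The classifiers form a bounded, closed, convex subset of the Hilbert space of square-integrable $\bR^{M\times K}$-valued functions of $X$. Such a set is weakly compact. Its image $\cC$ under a bounded linear map into a finite-dimensional space is compact, which gives the existence statement.

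Distinct constant classifiers have distinct confusions, so the affine hull of $\cC$ contains a line through any given Bayes confusion $\bC^*$. This line meets $\cC$ in a closed segment, possibly a point, whose ends $\bC_1,\bC_2$ lie on the relative boundary. Write $\bC^*=\alpha\bC_1+(1-\alpha)\bC_2$. As in the previous proof, $\bC_i=\bC(\bg_i)$ for a classifier $\bg_i$ weighted by a nontrivial loss. By linearity, $\alpha\bg_1+(1-\alpha)\bg_2$ has confusion $\bC^*$. \qed

\subsection{Proof of Proposition~\ref{prop:atomless}}

Assumption~\ref{ass} served only to provide, for each output, a bounded nonnegative function $q$ of $X$ satisfying~\eqref{eq:notie}. Let $U$ be the image of $\bet$ under a Borel injection $\Delta^K\to[0,1]$, so that $U$ has no atoms. We claim that $q=e^{tU}$ works for some $t\in[0,1]$.

Otherwise, each $t$ has a vector $\ba_t\in\bR^K$ for which $E_t=\{e^{tU}=\ip{\ba_t,\bet}\}$ has positive probability. As $[0,1]$ is uncountable, there is an integer $n$ with $\bP(E_t)>1/n$ for infinitely many $t$. Among $nK$ such events, the expected number that occur exceeds $K$. Hence some $K+1$ of them, with distinct indices $t_0,\dots,t_K$, occur together with positive probability. Choose $c_0,\dots,c_K$, not all zero, with $\sum_i c_i\ba_{t_i}=0$. Then $\sum_i c_ie^{t_iU}=0$ with positive probability. But $u\mapsto\sum_i c_ie^{t_iu}$ is a nonzero analytic function and has finitely many zeros in $[0,1]$. So $U$ has an atom, a contradiction. \qed

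\end{document}
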